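# O(1/ε) Visits per Vertex Give OPT^(1−ε) for Longest Directed Path and Nested Pairs Genome Scaffolding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nested Pairs Scaffolding asks for an order and an orientation of contigs that respect given multiplicities and create many nested inverted pairs. Like the longest directed path problem behind it, it has no useful approximation unless P = NP. We show that a constant slack changes both problems. If a digraph has an elementary path on $L$ vertices, then for every $0<\varepsilon<1$ a deterministic polynomial-time algorithm finds a walk through at least $L^{1-\varepsilon}$ distinct vertices that visits each vertex $O(1/\varepsilon)$ times. If a scaffolding instance admits $m\ge1$ nested pairs, the algorithm yields a quadripartite scaffold that exceeds the multiplicities by a factor $O(1/\varepsilon)$ and whose inverted repeat carries at least $m^{1-\varepsilon}$ pairs, extra copies not being counted. Alternatively, the multiplicities can be respected exactly, with half as many pairs and gaps of $O(1/\varepsilon)$ contigs.

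**Keywords:** Scaffolding · Inverted repeats · Longest directed path · Constant congestion · Linear programming · Bicriteria approximation

## 1 Introduction

A genome assembler first merges reads into *contigs*, and then orders and orients the contigs in a step called *scaffolding*. Most chloroplast genomes are circular and quadripartite: two single-copy regions separate the two arms of a long inverted repeat. Epain and Andonov [7,8] use this structure in place of distance data. They look for an elementary path in a contig graph with many nested, contiguous inverted pairs, and prove the problem NP-hard by a reduction from longest directed path. The multiplicities that make their paths elementary are only estimated upper bounds. We ask how much of the difficulty remains when these bounds may be exceeded by a constant factor.

The question is already basic for longest directed path. Unless P = NP, no polynomial-time algorithm finds a path on $n^{\varepsilon}$ vertices in an $n$-vertex digraph, even a Hamiltonian one [4]. When a path of polynomial length exists, the best known algorithm finds one of length $\Omega(\log^2 n/\log\log n)$ [12].

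We prove that a bounded number of visits per vertex brings the attainable exponent arbitrarily close to 1. For every integer $q\ge16$, and for nonnegative integer vertex weights, we compute a walk of weight at least $\mathrm{OPT}^{1-15/q}$ with at most $4q+5$ visits per vertex (Theorem 1). Here $\mathrm{OPT}$ is the largest weight of an elementary path, and each vertex of the walk is counted once. The digraph is arbitrary, and the running time is bounded by a polynomial independent of $q$. Theorems 2 and 3 transfer this guarantee to Nested Pairs Scaffolding, with constant multiplicity slack or with gaps of constant length. Without either relaxation, deciding whether a single pair can be formed is NP-hard (Proposition 1).

The closest earlier result concerns Hamiltonian digraphs. In that case An, Kleinberg and Shmoys [1] find a spanning closed walk with $O(\log n/\log\log n)$ visits per vertex, and the strong thin trees of [13] turn their bound into a constant. This method needs a fractional tour through *all* vertices, whereas the vertex set of a longest path is unknown. For general digraphs, Bamas, Li and Rohwedder [2] satisfy packing constraints on a path up to a factor $n^{\varepsilon}\operatorname{polylog} n$ in polynomial time, or $\operatorname{polylog} n$ in quasi-polynomial time. Algorithms for directed $k$-stroll and orienteering [3,6] bound the total length of a walk, but not the visits to each vertex. To our knowledge, no earlier polynomial-time algorithm reaches $\mathrm{OPT}^{\Omega(1)}$ vertices with a constant number of visits in general digraphs.

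A slowly growing number of visits does not by itself give such a result. Take a complete $d$-ary tree of height $h$ with all edges in both directions. A walk with $d+1$ visits per vertex covers more than $d^h$ vertices, but a walk with $\kappa$ visits covers at most $(2\kappa)^{h+1}$. We therefore build a sequence of sparse Eulerian layers, each attached to later ones, and show that such a sequence can be pruned to constant congestion at a small loss per layer.

Merging along cycles in logarithmically many rounds goes back to Frieze, Galbiati and Maffioli [10]. Grouping linear programming values by powers of two is used for directed tours in [3], and rounding a flow scale by scale is familiar from unsplittable flows [14]. The new steps are a merging round that treats all scales with only two visits per vertex (Lemmas 1 and 3), and the pruning (Lemma 4).

## 2 Problem Description

### 2.1 Definitions and Notations

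**Walks and Weights.** Paths and cycles are directed and elementary, while walks may repeat vertices. The *congestion* of a walk is the largest number of times it visits one vertex. The final return of a closed walk is not a new visit, and a single vertex counts as a closed walk. Given weights $w:V\to\mathbb N$, the *weight* of a walk is the total weight of its distinct vertices.

We write $\delta^+(S)$ and $\delta^-(S)$ for the arcs leaving and entering $S$. Circulations are nonnegative, and the *throughput* of a vertex is the flow entering it.

**Contigs and Links.** We follow the model of [7]. Each contig $c$ has a multiplicity $\operatorname{mult}(c)\ge1$ and two orientations $c,\bar c$. A *link* is an ordered pair of oriented contigs. If $(a,b)$ is a link, so is $(\bar b,\bar a)$.

The *contig graph* $G$ contains $\operatorname{mult}(c)$ *occurrences* of $c$, numbered from 0. Each occurrence gives two vertices $v,\bar v$, one per orientation. There is an arc $(u,v)$ whenever the corresponding oriented contigs form a link. Copies of the same oriented contig thus have the same neighbours.

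One contig of multiplicity 1, the *seed*, is used only in forward orientation. It is replaced by a source $s$ carrying its outgoing arcs and a sink $t$ carrying its incoming arcs. If $X=v_1\cdots v_\ell$ is a walk avoiding $s$ and $t$, then so is $\bar X=\bar v_\ell\cdots\bar v_1$.

**Scaffolds and Nested Pairs.** A *scaffold* is an $s$–$t$ path with at most one vertex from each occurrence. For $0\le j<\lfloor\operatorname{mult}(c)/2\rfloor$, the forward vertex of occurrence $2j$ and the reverse vertex of occurrence $2j+1$ form an *inverted fragment*.

A fragment with both vertices on a scaffold spans an interval of positions. Such fragments are *nested* if any two of their intervals are disjoint or comparable by inclusion. Let $m^*$ be the largest number of nested fragments on a scaffold, with $m^*=0$ if there is no scaffold. The objective of [7] also adds one for each fragment that is contiguous with the fragment enclosing it. For $m^*\ge1$ its optimum lies between $m^*$ and $2m^*-1$, so we compare with $m^*$.

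**Slack and Gaps.** An *$\alpha$-scaffold* is an $s$–$t$ walk using each contig $c$ other than the seed at most $\alpha\operatorname{mult}(c)$ times, both orientations combined. It is *quadripartite* if it is given in the form
$$s\;A\;X\;B\;\bar X\;C\;t,$$
where $A,B,C$ may be empty. If $c$ appears $n_c$ times in $X$, the *size* of the inverted repeat is
$$\sum_c\min\{n_c,\lfloor\operatorname{mult}(c)/2\rfloor\}.$$
Thus the slack earns no additional pairs on any contig.

For a digraph $D$, let $D^d$ have an arc $(u,v)$ whenever $D$ has a $u$–$v$ walk with between 1 and $d$ arcs. A *$d$-gapped scaffold* is a scaffold of $G^d$. It respects the multiplicities exactly.

### 2.2 Modelling the Path Search as a Circulation: A Linear Programming Relaxation

We first work with cycles through a root. Let $H=(V,E)$ be a loopless digraph with weights $w:V\to\mathbb N$, and let $r$ be a vertex lying on a cycle. Denote by $\Lambda$ the largest weight of a cycle through $r$. We use the standard cutset relaxation (see [15]): maximise $\sum_v w_vy_v$ over $x\ge0$ with $y_r=1$ and
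$$x(\delta^+(v))=x(\delta^-(v))=y_v\le1\qquad(v\in V),\tag{1}$$
$$x(\delta^+(S))\ge y_v\qquad(v\in S\subseteq V\setminus\{r\}).\tag{2}$$

Every cycle through $r$ gives a feasible point. Minimum cuts separate (2), so an optimal solution $(x,y)$ of polynomial bit size can be found in polynomial time. We fix it and delete the vertices with $y_v=0$.

A circulation has the same value in both directions of a cut. Applying (2) to the side that avoids $r$ gives
$$x(\delta^+(S))=x(\delta^-(S))\ge\min\{y_u,y_v\}\qquad(u\in S,\ v\notin S).\tag{3}$$
Finally, round each $y_v$ up to a number $p_v\in\{1,\frac12,\frac14,\dots\}$, so that
$$y_v\le p_v<2y_v.\tag{4}$$
We write $p(R)=\sum_{v\in R}p_v$.

## 3 Complexity Analysis

A routine reduction shows that some relaxation is necessary.

**Proposition 1.** *Let $N$ be the sum of the multiplicities. It is NP-hard to distinguish instances with $m^*=0$ from instances with $m^*\ge N/3$.*

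*Proof.* Given a digraph $D$ and distinct vertices $s_1,t_1,s_2,t_2$, it is NP-hard to decide whether vertex-disjoint $s_1$–$t_1$ and $s_2$–$t_2$ paths exist [9]. Put $n=|V(D)|+1$. Take a seed $z$, a contig of multiplicity 1 for each vertex of $D$, and contigs $c_1,\dots,c_n$ of multiplicity 2. Then $N=3n$. The links are the arcs of $D$, the pairs
$$(z,s_1),\quad(t_1,c_1),\quad(c_j,c_{j+1})\ \ (j<n),\quad(c_n,s_2),\quad(t_2,\bar c_n),\quad(\bar c_1,z),$$
and their reverses. Disjoint paths $P_1,P_2$ give the scaffold $s\,P_1\,c_1\cdots c_n\,P_2\,\bar c_n\cdots\bar c_1\,t$, which has $n$ nested fragments.

Conversely, a scaffold containing a fragment contains a forward run $c_1\cdots c_n$. The first such run is preceded by a path of $D$ from $s_1$ to $t_1$. It is followed by $s_2$ or by $\bar t_2$. In the first case the scaffold must leave the forward copy of $D$ at $t_2$, since $t_1$ is already used. In the second case it must leave the reverse copy at $\bar s_2$. Either case gives an $s_2$–$t_2$ path of $D$. The two paths are disjoint because their contigs have multiplicity 1. ∎

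## 4 Approximation Results

All computations in this section are deterministic and take polynomial time.

### 4.1 Rounding a Circulation to Disjoint Cycles

The first lemma values each cycle at the largest capacity on it, and needs no congestion at all.

**Lemma 1.** *Let a loopless digraph have vertex capacities $p_u\in\{1,\frac12,\frac14,\dots\}$ and rational arc weights $\omega$ of any sign. Let $z$ be a circulation with throughput at most $p_u$ at each $u$. One can compute a family $\mathcal Q$ of vertex-disjoint cycles such that*
$$\sum_{Q\in\mathcal Q}\hat p(Q)\,\omega(Q)\ \ge\ \omega\cdot z,\qquad\text{where }\hat p(Q)=\max_{u\in Q}p_u .$$

*Proof.* Start with $\mathcal Q=\emptyset$. We process the scales $\theta=\min_u p_u,\dots,\frac12,1$, doubling $\theta$ each time. The quantity $\omega\cdot z+\sum_Q\hat p(Q)\omega(Q)$ will never decrease. At the start of scale $\theta$ we require:

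1. the cycles of $\mathcal Q$ are vertex-disjoint from each other and from the support of $z$;
2. the throughput of each $u$ is at most $\max\{p_u,\theta\}$;
3. every cycle $Q$ in the support of $z$ has $\hat p(Q)\ge\theta$.

These conditions hold at the first scale.

At scale $\theta$, replace $z$ by a circulation of maximum weight among those that satisfy condition 2 and use only arcs of the current support. The bounds are multiples of $\theta$. By flow integrality, we can choose the new $z$ with all values multiples of $\theta$.

Call $u$ *low* if $p_u\le\theta$. A low vertex in the support has exactly one entering and one leaving arc there, each with flow $\theta$. So a cycle of low vertices in the support is a whole component of the support. By condition 3 it has $\hat p(Q)=\theta$, and its contribution to $\omega\cdot z$ is $\hat p(Q)\omega(Q)$. Remove all these cycles from $z$ and add them to $\mathcal Q$. The three conditions now hold for $2\theta$.

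After the scale $\theta=1$, the support contains no cycle. Hence $z=0$. ∎

### 4.2 Merging Clusters

We return to the solution $(x,y)$ of Section 2.2, and use the fractional form of a theorem of Lovász [11] and Cherkassky [5]. In a capacitated undirected graph with terminal set $R$, let $\lambda_v$ be the minimum capacity of a cut separating $v$ from $R\setminus\{v\}$. The theorem states that a maximum fractional packing of paths joining distinct terminals has value $\frac12\sum_{v\in R}\lambda_v$.

**Lemma 2.** *For every $R\subseteq V$, one can compute a partition $R=R_1\cup R_2$ and a flow $0\le f\le x$, with sources in $R_1$ and sinks in $R_2$, of value $\nu\ge(p(R)-1)/8$.*

*Proof.* If $|R|\le1$, take $f=0$. Otherwise regard each arc $e$ as an undirected edge of capacity $x_e$. Let $v^*\in R$ have the largest $y$-value. By (3) and (4), $\lambda_v\ge2y_v>p_v$ for $v\ne v^*$. Hence $\sum_v\lambda_v\ge p(R)-1$.

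Compute a maximum fractional packing by linear programming. Place the terminals in $R_1$ or $R_2$ one at a time, choosing the side that separates more of the packed flow to terminals already placed. At least half of the packing then joins $R_1$ to $R_2$. Every cut separating these sets has undirected capacity at least $(p(R)-1)/4$. By (3), its directed capacity is half of its undirected capacity. The max-flow min-cut theorem gives $f$. ∎

A *clustering* $(R,U)$ consists of a set $R\subseteq V$ of *anchors* and pairwise disjoint sets $U_v\subseteq V$ for $v\in R$, called *clusters*. An anchor need not belong to its cluster. For $\mu\ge0$ define
$$\Psi_\mu(R,U)=\mu+\sum_{v\in R}p_v\bigl(w(U_v)-\mu\bigr)=\sum_{v\in R}p_v\,w(U_v)-\mu\,\bigl(p(R)-1\bigr).$$
If $\Psi_\mu>\mu$, some cluster has weight greater than $\mu$. We will increase $\mu$ geometrically without decreasing $\Psi_\mu$.

A *layer* is a multiset of arcs in which every vertex has equal in-degree and out-degree, at most 2. Its *pieces* are its connected components that contain an arc.

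**Lemma 3.** *Given a clustering $(R,U)$ and a rational $\mu\ge0$, put $\mu'=8\mu/7$. One can compute a layer $F$ and a clustering $(R',U')$ such that*
$$\Psi_{\mu'}(R',U')\ge\Psi_\mu(R,U).$$
*Moreover, each $U'_u$ is a union of clusters $U_v$ for which either $v=u$, or $u$ and $v$ lie in one piece of $F$.*

*Proof.* Take $R_1,R_2,f,\nu$ from Lemma 2. For $v\in R$, let $\sigma_v$ be the absolute value of the net outflow of $f$ at $v$. Then $\sigma_v\le y_v\le p_v$ and $\sum_v\sigma_v=2\nu$.

*The auxiliary circulation.* Form two copies of $H$, with vertices $v^1$ and $v^2$ of capacity $p_v$. Put the flow $f$ on the first copy and $x-f$ on the second. Give each anchor $v$ one *switch arc* carrying $\sigma_v$. It goes from $v^2$ to $v^1$ if $v\in R_1$, and from $v^1$ to $v^2$ if $v\in R_2$.

This defines a circulation $z$. At each copy of $v$, either the entering arcs or the leaving arcs include no switch arc. Its throughput is therefore at most $y_v\le p_v$.

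Write $\pi_v=w(U_v)$ and $a_v=\max\{\pi_v-\mu',0\}$. Give the switch arc of $v$ the weight
$$\omega_v=\pi_v-a_v-\mu'/2,$$
and give all other arcs weight 0. Apply Lemma 1, and discard the cycles without a switch arc, which have weight 0.

*The layer and the new clustering.* For a remaining cycle $Q$, let $S(Q)$ be the set of anchors whose switch arc lies on $Q$. These sets are disjoint. Also $|S(Q)|\ge2$, because $Q$ must return to the copy in which it started. Projecting $Q$ to $H$ and omitting its switch arcs gives a closed walk. The multiset union $F$ of these walks is a layer, since each vertex has two copies.

For each $Q$, unite the clusters of $S(Q)$ and anchor the union at a vertex of the projected walk with largest $p$-value. Keep the cluster of any other anchor $v$ in place if $\pi_v\ge\mu'$, and discard it otherwise. Finally, unite clusters that have received the same anchor. This last operation cannot decrease $\Psi_{\mu'}$. The new clusters have the required form.

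*The potential.* An anchor $v$ outside all sets $S(Q)$ contributes $p_va_v$ to $\Psi_{\mu'}-\mu'$. Since $|S(Q)|\ge2$, a cycle $Q$ contributes
$$\hat p(Q)\Bigl(\sum_{v\in S(Q)}\pi_v-\mu'\Bigr)\ \ge\ \hat p(Q)\sum_{v\in S(Q)}(\omega_v+a_v)\ \ge\ \hat p(Q)\,\omega(Q)+\sum_{v\in S(Q)}p_va_v .$$
Summing and using Lemma 1,
$$\Psi_{\mu'}(R',U')-\mu'\ \ge\ \sum_{v\in R}p_va_v+\sum_{v\in R}\sigma_v\omega_v\ =\ \sum_{v\in R}p_va_v+\sum_{v\in R}\sigma_v(\pi_v-a_v-\mu')+\mu'\nu .$$
Now $\pi_v-a_v-\mu'\le0$ and $\sigma_v\le p_v$, so replacing $\sigma_v$ by $p_v$ gives a lower bound. Together with $\nu\ge(p(R)-1)/8$, this yields
$$\Psi_{\mu'}(R',U')\ \ge\ \sum_{v\in R}p_v\pi_v-\mu'\bigl(p(R)-1-\nu\bigr)\ \ge\ \sum_{v\in R}p_v\pi_v-\tfrac78\mu'\bigl(p(R)-1\bigr).$$
The right-hand side is $\Psi_\mu(R,U)$. ∎

### 4.3 Pruning to Constant Congestion

Say that layers $F_1,\dots,F_T$ *carry* a vertex $u$ to a vertex $\rho$ if there are vertices $u=v_0,v_1,\dots,v_T=\rho$ such that, for each $i$, either $v_{i-1}=v_i$ or both lie in one piece of $F_i$.

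The union of the layers can have degree $2T$, and pieces of different layers may intersect arbitrarily. The next proof uses these intersections as connections: an old piece that meets a new piece no longer needs its former route towards $\rho$.

**Lemma 4.** *Suppose that layers $F_1,\dots,F_T$, with $T\ge1$, carry every vertex of a set $U$ to $\rho$. For every integer $q\ge1$, one can compute a closed walk of congestion at most $2q+2$ and weight at least*
$$w(U)\left(\frac q{q+1}\right)^{T-1}.$$

*Proof.* Put $Z_T=\{\rho\}$. For $i=T,\dots,1$, call a piece of $F_i$ *useful* if it meets $Z_i$. Let $V_i$ be the vertex set of the useful pieces of $F_i$, and put $Z_{i-1}=Z_i\cup V_i$. For a carrying sequence, backward induction gives $v_i\in Z_i$. Hence $U\subseteq Z_0$.

We now go through $i=1,\dots,T$ and maintain a family $\mathcal S_i$ of pieces, starting from $\mathcal S_0=\emptyset$. Its pieces are coloured with $q+1$ colours, and pieces of the same colour are vertex-disjoint.

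A vertex $u\in U$ is *alive at time $i$* if $u\in Z_i$, or if there is a chain $P_1,\dots,P_\ell$ of pieces in $\mathcal S_i$ such that $u\in P_1$, consecutive pieces intersect, and $P_\ell$ meets $Z_i$. All of $U$ is alive at time 0.

At step $i$, each colour $\gamma$ gives a candidate for $\mathcal S_i$. Delete from $\mathcal S_{i-1}$ the pieces of colour $\gamma$ that meet $V_i$. Then add all useful pieces of $F_i$ with colour $\gamma$. Pieces of equal colour remain disjoint.

We claim that a vertex $u$ alive at time $i-1$ is alive at time $i$ for all candidates but at most one.

- If $u\in Z_{i-1}=Z_i\cup V_i$, it is alive for every candidate, because each useful piece of $F_i$ meets $Z_i$.
- Otherwise take a shortest chain $P_1,\dots,P_\ell$ for $u$ at time $i-1$. Only $P_\ell$ meets $Z_{i-1}$, so only $P_\ell$ can meet $V_i$. Unless $\gamma$ is the colour of $P_\ell$, the whole chain remains. It then either meets $Z_i$, or extends to $Z_i$ by one useful piece of $F_i$.

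This proves the claim. Choose the candidate with the largest alive weight. By averaging, it retains at least a fraction $q/(q+1)$ of the previous alive weight. Nothing is lost at step 1, since $U\subseteq Z_0$.

The union of the pieces in $\mathcal S_T$ has equal in-degree and out-degree at every vertex, at most $2(q+1)$. Since $Z_T=\{\rho\}$, the component of $\rho$ contains every alive vertex. An Euler tour of this component, or $\rho$ alone if it is isolated, is the required walk. ∎

**Proposition 2.** *For $H,r,w$ as in Section 2.2 and every integer $q\ge16$, one can compute a closed walk of congestion at most $2q+2$ and weight at least $\Lambda^{1-15/q}$. The walk need not contain $r$.*

*Proof.* Let $k=\lfloor\sum_vw_vy_v\rfloor$, so $k\ge\Lambda$. If $k\le1$, return a vertex of largest weight. Otherwise put
$$T=\left\lceil\frac{2\ln k}{\ln(8/7)}\right\rceil,\qquad \mu_i=(k-1)\left(\tfrac78\right)^{T-i}.$$
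Then $\mu_0<1/k$ and $T-1<15\ln k$.

By (4), there is an inclusion-minimal set $R$ with $\sum_{v\in R}p_vw_v\ge k$. All its vertices have weight at least 1. For any $u\in R$, minimality gives
$$p(R)-1\le p(R\setminus\{u\})\le\sum_{v\in R\setminus\{u\}}p_vw_v<k.$$
With the clusters $U_v=\{v\}$ we therefore have $\Psi_{\mu_0}\ge k-\mu_0k>k-1$.

Apply Lemma 3 with $\mu_0,\dots,\mu_{T-1}$ in turn, obtaining layers $F_1,\dots,F_T$. The last clustering satisfies $\Psi_{\mu_T}>k-1=\mu_T$. So the cluster of some anchor $\rho$ has weight greater than $k-1$, and hence at least $k$. The successive anchors of each of its vertices show that the layers carry this cluster to $\rho$.

Lemma 4 gives a closed walk of congestion at most $2q+2$ and weight at least
$$k\,(1+1/q)^{-(T-1)}\ \ge\ k\,e^{-15\ln k/q}\ =\ k^{1-15/q}.$$

There are $T=O(\log w(V))$ rounds. Each has polynomially many scales, because $y$ has polynomial bit size. In Lemma 4 at most $T$ colours are ever used, and unused colours are interchangeable. The polynomial time bound is thus independent of $q$. ∎

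### 4.4 Directed Graphs

**Theorem 1.** *Let $D$ be a digraph with nonnegative integer vertex weights and at least one $s$–$t$ path. Let $\mathrm{OPT}$ be the largest weight of an $s$–$t$ path. For every integer $q\ge16$, one can compute in deterministic polynomial time an $s$–$t$ walk of congestion at most $4q+5$ and weight at least $\mathrm{OPT}^{1-15/q}$.*

*Proof.* Delete all loops and put $\beta=1-15/q$. For each strongly connected component $K$, add to $D[K]$ a root of weight 0, with arcs to and from every vertex of $K$. Every path in $D[K]$ extends to a cycle through the root.

Apply Proposition 2 and delete the root from the resulting walk. If the root does not occur, open the walk anywhere. We obtain at most $2q+2$ walks in $D[K]$, which together visit each vertex at most $2q+2$ times. Let $b_K$ be the weight of the vertices they cover. Then $b_K\ge w(P)^\beta$ for every path $P$ in $D[K]$.

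In the acyclic graph of components, compute a path from the component of $s$ to that of $t$ that maximises $\sum b_K$. An optimal path $P^*$ of $D$ meets each component it visits in a subpath. Since $0<\beta<1$, the maximum is at least
$$\sum_K w(P^*\cap K)^\beta\ \ge\ \mathrm{OPT}^\beta.$$

Choose an arc between each two consecutive selected components. Inside each selected component, join the entry vertex, the computed walks and the exit vertex by at most $2q+3$ paths. The resulting $s$–$t$ walk has congestion at most $(2q+2)+(2q+3)$. ∎

Repeated visits can be exchanged for short jumps by the shortcutting argument of [1].

**Corollary 1.** *Suppose that $D$ has a path on $L$ vertices, and let $q\ge16$ be an integer. One can compute a walk of congestion at most $4q+5$ through at least $L^{1-15/q}$ distinct vertices, and a path of $D^{8q+9}$ on the same vertex set.*

*Proof.* Give all vertices weight 1. Add a source and a sink of weight 0 joined to all vertices, apply Theorem 1, and remove them again.

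Put $\kappa=4q+5$. Cut the walk into blocks of $\kappa$ consecutive positions, followed by a shorter remainder. Any $j$ blocks contain at least $j$ distinct vertices. By Hall's theorem, we can keep one position in each block so that the kept vertices are distinct. Also keep one position of each vertex not yet represented. Consecutive kept positions are at distance at most $2\kappa-1$. ∎

### 4.5 Genomic Instances

With constant slack, the nesting constraint can be met by mirroring a single walk.

**Theorem 2.** *Let a scaffolding instance have $m^*\ge1$, and let $q\ge16$ be an integer. In deterministic time polynomial in the size of $G$, one can compute a quadripartite $(16q+24)$-scaffold whose inverted repeat has size at least $(m^*)^{1-15/q}$.*

*Proof.* Call a vertex $v\notin\{s,t\}$ *turning* if $G$ has a path from $v$ to $\bar v$ and a path from $\bar v$ to $t$. If a scaffold contains both vertices of an inverted fragment, the earlier one, $v$, is turning. Indeed, the later one and $\bar v$ are copies of the same oriented contig.

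In every inverted fragment that contains a turning vertex, *mark* one such vertex. Give the marked vertices weight 1 and all others weight 0. A scaffold attaining $m^*$ has weight at least $m^*$. Theorem 1 therefore gives an $s$–$t$ walk of congestion at most $\kappa=4q+5$ with at least $(m^*)^{1-15/q}$ distinct marked vertices.

Write this walk as $s\,A\,X\,A'\,t$, where $X$ runs from the first marked position to the last. Let $a$ and $b$ be the first and last vertices of $X$; both are turning. Let $B$ be the interior of a path from $b$ to $\bar b$, and let $C$ be the interior of a path from $\bar a$ to $t$. Then
$$W=s\;A\;X\;B\;\bar X\;C\;t$$
is a walk.

The two vertices of one occurrence appear at most $2\kappa$ times in $AX$, at most $2\kappa$ times in $\bar X$, and at most twice in each of $B$ and $C$. The total is at most $4\kappa+4=16q+24$. A contig $c$ has at most $\lfloor\operatorname{mult}(c)/2\rfloor$ marked vertices, so the size of the repeat is at least the number of distinct marked vertices in $X$. ∎

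**Theorem 3.** *Under the assumptions of Theorem 2, put $d=56(4q+7)$. In deterministic time polynomial in the size of $G$, one can compute a $d$-gapped scaffold with at least $\frac12(m^*)^{1-15/q}$ nested inverted fragments.*

*Proof.* Start from the walk $W$ of the previous proof. Group the occurrences of each contig into *slots*: occurrences $2j$ and $2j+1$ form a slot, and a leftover occurrence forms a slot alone. Let $M$ be the set of slots containing a marked vertex of $X$. Each slot of $M$ has two occurrences, and $|M|\ge(m^*)^{1-15/q}$.

In $A,X,B,C$ together, each vertex appears at most $\kappa+2$ times. So each slot appears there at most $h=4(\kappa+2)$ times. Cut each of these four parts into blocks of $2h$ consecutive positions and a shorter remainder. Any $j$ blocks contain at least $2j$ distinct slots. By Hall's theorem, each block can be assigned two slots occurring in it, with no slot assigned twice.

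Keep $s$, $t$ and the following positions of $W$.

1. In a block of $A$, $B$ or $C$, keep one position of one of its two slots. Choose a slot outside $M$ if possible.
2. In a block of $X$, select one position of each of its two slots. Keep the first position, and keep the mirror image in $\bar X$ of the second. If either slot belongs to $M$, keep both its position and the mirror image.
3. For each slot of $M$ not yet used, keep one of its positions in $X$ and the mirror image.

Each slot is now used at most once, or it belongs to $M$ and is used twice in opposite orientations. In the latter case, replace the two vertices by the equally oriented vertices of the slot's inverted fragment. Copies have the same neighbours, so this preserves the walks between consecutive kept positions. No occurrence is then used twice.

The resulting fragments occupy mirror positions and are therefore nested. A slot of $M$ fails to give a fragment only if it is used in rule 1. Both slots of that block then lie in $M$, so at most $|M|/2$ slots fail.

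Finally, every block of $A,X,B,C$ and every mirrored block of $\bar X$ contains a kept position. The positions between two consecutive kept ones lie in at most two blocks and five remainders, each contributing at most $2h-1$. Consecutive kept positions are thus at distance at most $14h=d$. ∎

## 5 Conclusion

Longest directed path and Nested Pairs Scaffolding both admit a guarantee of $\mathrm{OPT}^{1-\varepsilon}$ once their capacities may be exceeded by a factor $O(1/\varepsilon)$. The algorithm uses only linear programs, network flows and an averaging step, and it applies to every digraph. For scaffolding, the excess can be replaced by gaps of $O(1/\varepsilon)$ contigs, at the price of half of the pairs.

These are worst-case guarantees for the optimisation problem. The constants have not been optimised, and we do not claim that the returned scaffold is the true genome. We leave open whether a number of visits independent of $\varepsilon$ suffices, and whether two visits per vertex already allow a walk through $\mathrm{OPT}^{\Omega(1)}$ vertices to be found in polynomial time.
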